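# A SHORT PROOF OF SPECTRAL BOUNDS FOR PRECONDITIONED STOCHASTIC GALERKIN SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Galerkin mixed approximation of a diffusion problem with a lognormal coefficient produces a saddle point matrix whose leading block is a long sum of Kronecker products. Powell and Ullmann bounded the spectrum of the preconditioned block term by term, using Gauss quadrature and estimates for the zeros and values of Hermite polynomials. We prove their theorem without these tools. Weighting a Gaussian integral by the lognormal coefficient translates the integrand, and the translate of a polynomial is controlled by Taylor's formula. The setting is theirs: polynomials of total degree $d$ and lowest-order Raviart–Thomas elements, on meshes for which the diagonally scaled mass matrix has spectrum in $[1/2,3/2]$. Our interval lies inside the original one and has a positive left endpoint. Assuming inf-sup stability, we also give short derivations of their bounds for augmented preconditioners.

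**Key words.** saddle point matrices, preconditioning, stochastic Galerkin method, lognormal random field, Hermite polynomials

**AMS subject classifications.** 35R60, 65F10, 65N22, 65N30

## 1. Introduction.

This note concerns symmetric indefinite matrices

$$
\widehat C=\begin{bmatrix}\widehat A&\widehat B^\top\\ \widehat B&0\end{bmatrix},\qquad
\widehat A=\sum_{|\alpha|\le 2d}G_\alpha\otimes A_\alpha,\qquad \widehat B=I\otimes B, \tag{1.1}
$$

obtained by coupling mixed finite elements with polynomials of degree $d$ in $M$ Gaussian parameters. Two kinds of block-diagonal preconditioner are commonly used with MINRES,

$$
\widehat P_S=\begin{bmatrix}\widehat X&0\\0&\widehat B\widehat X^{-1}\widehat B^\top\end{bmatrix},\qquad
\widehat P_A=\begin{bmatrix}\widehat X+\widehat B^\top\widehat W^{-1}\widehat B&0\\0&\widehat W\end{bmatrix}. \tag{1.2}
$$

They are said to be of Schur complement and augmented type, respectively. Here $\widehat X$ and $\widehat W$ are symmetric positive definite, and $\widehat X$ is an inexpensive substitute for $\widehat A$. The analysis of both rests on the extreme eigenvalues of $\widehat X^{-1}\widehat A$. For $\widehat P_S$ see [12, Corollary 3.3], and for $\widehat P_A$ see Section 5.

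For a lognormal coefficient, these eigenvalues are the subject of the main theorem of Powell and Ullmann [13, Theorem 4.7]. Its proof handles each summand in (1.1) separately. The eigenvalues of $G_\alpha$ are enclosed by values of a Hermite polynomial on a tensor Gauss grid [5]. The grid is located with Krasikov's bound on Hermite zeros [9], and the values are estimated with Indritz's inequality [8]. The results are then combined with bounds for the indefinite matrices $A_\alpha$ and summed. Müller, S. Ullmann and Lang [11] take the same route for Stokes flow. They observe that the resulting lower bound is likely to be negative, and replace it with an unspecified positive constant.

We leave the coefficient unexpanded and use the identity

$$
\big\langle e^{a\cdot\xi-\|a\|_2^2/2}\,p(\xi)^2\big\rangle=\big\langle p(\xi+a)^2\big\rangle, \tag{1.3}
$$

where $\langle\cdot\rangle$ is the standard Gaussian expectation. Taylor's formula bounds the right-hand side from above, and translating back bounds it from below. This one estimate replaces all the bounds on the summands with $\alpha\neq0$. The only facts about Hermite polynomials that we need are their generating function and their orthonormality.

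The ingredients are classical. Identity (1.3) is the finite-dimensional Cameron–Martin formula [2], and the derivative bound (4.3) is the Markov inequality for the Hermite weight (see [1]). Upper bounds for Gaussian norms of translated polynomials also occur in statistics [3, Claims B.13–B.14]. Comparing stochastic Galerkin forms locally in space is the method of Kubínová and Pultarová [10], who treat affine coefficients. Pultarová [14] bounds condition numbers for lognormal coefficients and tensor product polynomials; we have not compared her proofs with ours. Our contribution is the use of translation to prove the theorem of [13] in a sharper form.

**1.1. Outline.** Sections 2 and 3 fix the notation. Section 4.1 contains the whole proof of the main result, Theorem 4.3, and Section 4.2 applies it to specific preconditioners. Section 5 treats augmented preconditioners, including the other theorem of [13]. Result numbers for [13] refer to the preprint.

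## 2. Stochastic diffusion problem.

**2.1. Mixed formulation.** Let $D\subset\mathbb R^2$ be a bounded polygon and let $\xi$ be a standard Gaussian vector in $\mathbb R^M$, with density $\rho$. The flux $q$ and the pressure $u$ satisfy

$$
T_M^{-1}q+\nabla u=0,\qquad \nabla\cdot q=f\qquad\text{in }D\times\mathbb R^M,
$$

with $u$ prescribed on part of $\partial D$ and zero normal flux on the rest.

Let $\psi_\alpha$, $\alpha\in\mathbb N_0^M$, be the orthonormal Hermite polynomials. They are generated by

$$
e^{a\cdot\xi-\|a\|_2^2/2}=\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}\,\psi_\alpha(\xi),\qquad a\in\mathbb R^M. \tag{2.1}
$$

Those with $|\alpha|=\alpha_1+\dots+\alpha_M\le d$ span the space $S_d$ of polynomials of total degree at most $d$. We give $S_d$ the norm $\|p\|=\langle p^2\rangle^{1/2}$.

**2.2. Lognormal coefficient.** Suppose that $\log T$ is a Gaussian field with constant mean $\mu_G$, constant variance $\sigma_G^2$ and Karhunen–Loève expansion $\mu_G+\sigma_G\sum_{m\ge1}\sqrt{\lambda_m}\,k_m(x)\xi_m$. Put

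$$
t_0=e^{-\mu_G+\sigma_G^2/2},\qquad a_m(x)=-\sigma_G\sqrt{\lambda_m}\,k_m(x),\qquad a=(a_1,\dots,a_M).
$$

The coefficient in [13, (2.16)–(2.18)] is $T_M^{-1}=\sum_\alpha t_\alpha\psi_\alpha$ with $t_\alpha=t_0\,a^\alpha/\sqrt{\alpha!}$. By (2.1),

$$
T_M^{-1}(x,\xi)=t_0\,e^{a(x)\cdot\xi-\|a(x)\|_2^2/2}. \tag{2.2}
$$

We write

$$
s=\operatorname*{ess\,sup}_{x\in D}\|a(x)\|_2,\qquad s_m=\|a_m\|_{L^\infty(D)}.
$$

Clearly $s\le s_1+\dots+s_M$. Also $s\le\sigma_G$, because $\|a(x)\|_2^2$ is the part of the variance of $\log T(x)$ carried by the first $M$ terms.

## 3. Stochastic Galerkin matrices.

Let $\varphi_1,\dots,\varphi_{N_q}$ be the usual edge basis of the lowest-order Raviart–Thomas space on a triangulation of $D$. Let $\phi_1,\dots,\phi_{N_u}$ be a basis of the piecewise constants, and set $N_\xi=\dim S_d$. With $(\cdot,\cdot)$ denoting the $L^2(D)$ inner product, the factors in (1.1) are

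$$
[G_\alpha]_{\alpha'\alpha''}=\langle\psi_\alpha\psi_{\alpha'}\psi_{\alpha''}\rangle,\qquad
[A_\alpha]_{ij}=(t_\alpha\varphi_j,\varphi_i),\qquad
[B]_{ij}=-(\nabla\cdot\varphi_j,\phi_i),
$$

where $|\alpha'|,|\alpha''|\le d$. If $v$ is the coefficient vector of $r(x,\xi)=\sum_{|\alpha|\le d}\sum_j v_{\alpha,j}\psi_\alpha(\xi)\varphi_j(x)$, then

$$
v^\top\widehat Av=\int_D\big\langle T_M^{-1}\,r\cdot r\big\rangle\,dx,\qquad
v^\top(I\otimes A_0)v=\int_Dt_0\,\langle r\cdot r\rangle\,dx. \tag{3.1}
$$

The first identity is exact, since $r\cdot r$ has degree at most $2d$ in $\xi$ and is therefore orthogonal to every $\psi_\alpha$ with $|\alpha|>2d$.

For symmetric matrices, $Y\preceq Z$ means that $Z-Y$ is positive semidefinite. Taking the Kronecker product with a positive semidefinite matrix preserves this order. Throughout, $L\in\mathbb R^{N_\xi\times N_\xi}$ is any symmetric matrix with eigenvalues in $[\ell_{\min},\ell_{\max}]$, where $\ell_{\min}>0$.

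## 4. Schur complement preconditioners.

As in [13], take $\widehat X=L\otimes D_0$ with $D_0=\operatorname{diag}(A_0)$. The mesh enters the analysis, there and here, only through the deterministic condition

$$
\tfrac12D_0\preceq A_0\preceq\tfrac32D_0. \tag{4.1}
$$

This condition cannot be dropped, as it is exactly what [13, Theorem 4.7] asserts when $\sigma_G=0$ and $L=I$. In [13] it is quoted from [4] for uniform meshes. We verify it below by Wathen's element-by-element argument [16].

### 4.1. Spectral bounds for $\widehat X^{-1}\widehat A$.

**LEMMA 4.1.** *Condition (4.1) holds on every mesh of isosceles right-angled triangles, in particular on a grid of bisected squares.*

*Proof.* Choose coordinates in which a given triangle has vertices $z_0=(0,0)$, $z_1=(h,0)$, $z_2=(0,h)$. Its local basis functions are multiples of $x-z_0$, $x-z_1$, $x-z_2$. The Gram matrix of these three fields is

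$$
\frac{h^4}{6}\begin{bmatrix}1&0&0\\0&2&-1\\0&-1&2\end{bmatrix},
$$

which lies between $\frac12$ and $\frac32$ times its diagonal. This property survives rescaling the basis functions, summing over the triangles and deleting boundary unknowns. □

Our bounds are expressed through the constant

$$
\kappa:=\Bigg(\sum_{k=0}^d\frac{(s\sqrt d)^k}{k!}\Bigg)^2\le e^{2\sigma_G\sqrt d}. \tag{4.2}
$$

**LEMMA 4.2.** *If $p\in S_d$ and $a\in\mathbb R^M$ satisfies $\|a\|_2\le s$, then*

$$
\kappa^{-1}\|p\|^2\le\big\langle e^{a\cdot\xi-\|a\|_2^2/2}\,p^2\big\rangle\le\kappa\,\|p\|^2 .
$$

*Proof.* Since $e^{a\cdot\xi-\|a\|_2^2/2}\rho(\xi)=\rho(\xi-a)$, the middle term equals $\|p(\cdot+a)\|^2$. Orthogonal changes of variables preserve $S_d$ and $\rho$, so we may assume that $a=te_1$ with $|t|\le s$.

Differentiating (2.1) gives $\partial_1\psi_\alpha=\sqrt{\alpha_1}\,\psi_{\alpha-e_1}$, read as zero if $\alpha_1=0$. For $|\alpha|\le d$ these derivatives are mutually orthogonal and have norm at most $\sqrt d$. Hence

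$$
\|\partial_1w\|\le\sqrt d\,\|w\|\qquad\text{for all }w\in S_d. \tag{4.3}
$$

Taylor's formula now gives the upper bound:

$$
\|p(\cdot+te_1)\|=\Bigg\|\sum_{k=0}^d\frac{t^k}{k!}\,\partial_1^kp\Bigg\|\le\sum_{k=0}^d\frac{(s\sqrt d)^k}{k!}\,\|p\|=\sqrt\kappa\,\|p\|.
$$

Applying this inequality to $p(\cdot+te_1)\in S_d$, with $-t$ in place of $t$, gives $\|p\|\le\sqrt\kappa\,\|p(\cdot+te_1)\|$. This is the lower bound. □

We can now prove the main result. The inclusion (4.5), with the constants displayed there, is [13, Theorem 4.7].

**THEOREM 4.3.** *Let $T_M^{-1}$ be given by (2.2), let the mesh satisfy (4.1), and let $\widehat X=L\otimes D_0$. Then every eigenvalue of $\widehat X^{-1}\widehat A$ belongs to*

$$
\left[\frac{1}{2\kappa\,\ell_{\max}},\ \frac{3\kappa}{2\ell_{\min}}\right]. \tag{4.4}
$$

*This interval is contained in*

$$
\left[\frac1{2\ell_{\max}}-\frac{3\tau}{2\ell_{\min}},\ \frac{3(1+\tau)}{2\ell_{\min}}\right],\qquad \tau=\sum_{0<|\alpha|\le2d}b_\alpha c_\alpha, \tag{4.5}
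$$

*where $b_\alpha=e^{M(2d+1)/2}\,e^{|\alpha|/2}$ and $c_\alpha=(\alpha!)^{-1/2}\prod_{m=1}^Ms_m^{\alpha_m}$.*

*Proof.* Apply Lemma 4.2, with $a=a(x)$, to the two components of $r(x,\cdot)$. Add the results, multiply by $t_0$ and integrate over $D$. By (2.2) and (3.1),

$$
\kappa^{-1}\,I\otimes A_0\preceq\widehat A\preceq\kappa\,I\otimes A_0. \tag{4.6}
$$

Together with (4.1) and $\ell_{\max}^{-1}L\preceq I\preceq\ell_{\min}^{-1}L$, this proves (4.4).

It remains to compare constants. Expand the square in (4.2), then use $s\le\sum_ms_m$ and the multinomial theorem:

$$
\kappa\le\sum_{k=0}^{2d}\frac{(2s\sqrt d)^k}{k!}
\le\sum_{|\alpha|\le2d}\ \prod_{m=1}^M\frac{(2s_m\sqrt d)^{\alpha_m}}{\alpha_m!}
=1+\sum_{0<|\alpha|\le2d}c_\alpha\prod_{m=1}^M\left(\frac{(4d)^{\alpha_m}}{\alpha_m!}\right)^{1/2}.
$$

Since $(4d)^k/k!=2^k(2d)^k/k!\le e^{k+2d}$, the last product is at most $e^{|\alpha|/2+Md}\le b_\alpha$. Thus $\kappa\le1+\tau$, which compares the right endpoints. It follows that $\kappa^{-1}\ge1-\tau$, and so

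$$
\frac1{2\kappa\,\ell_{\max}}\ge\frac{1-\tau}{2\ell_{\max}}\ge\frac1{2\ell_{\max}}-\frac{3\tau}{2\ell_{\min}}.\qquad\square
$$

**REMARK 4.4.** Inequality (4.6) holds on every mesh. If (4.1) fails, then (4.4) remains true with $\frac12$ and $\frac32$ replaced by the extreme eigenvalues of $D_0^{-1}A_0$. For $\widehat X=L\otimes A_0$, (4.6) gives the interval $[1/(\kappa\ell_{\max}),\kappa/\ell_{\min}]$. Since $\kappa\le1+\tau$, this implies [13, Lemma 5.8].

### 4.2. Mean-based and Kronecker product preconditioners.

Three choices of $L$ are studied in [13]. They are $I$, $G$ and $\operatorname{diag}(G)$, where

$$
G=\sum_{|\alpha|\le2d}\frac{\operatorname{tr}(A_\alpha D_0)}{\operatorname{tr}(D_0^2)}\,G_\alpha .
$$

The bounds given there for the last two require $\tau<1$. The following bounds need no such restriction and are uniform in $M$.

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.3, the ratio of the largest to the smallest eigenvalue of $\widehat X^{-1}\widehat A$ is at most $3e^{4\sigma_G\sqrt d}$ for $L=I$, and at most $3e^{8\sigma_G\sqrt d}$ for $L=G$ or $L=\operatorname{diag}(G)$.*

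*Proof.* By (4.4), the ratio is at most $3\kappa^2\ell_{\max}/\ell_{\min}$. In view of (4.2), this settles the case $L=I$. Writing $\delta_i=[A_0]_{ii}$, we have

$$
y^\top Gy=\frac{\sum_i\delta_i\,(y\otimes e_i)^\top\widehat A\,(y\otimes e_i)}{\sum_i\delta_i^2}.
$$

Hence (4.6) gives $\kappa^{-1}I\preceq G\preceq\kappa I$, and the same then holds for $\operatorname{diag}(G)$. In both cases the ratio is at most $3\kappa^4$. □

## 5. Augmented preconditioners.

Let $A_I$ and $H$ be the Gram matrices of the $\varphi_j$ in $L^2(D)$ and $H(\operatorname{div};D)$, so that $A_I\preceq H$. Let $N$ be the $L^2(D)$ Gram matrix of the $\phi_j$. In this section we assume inf-sup stability with constant $\beta>0$, that is,

$$
BH^{-1}B^\top\succeq\beta^2N. \tag{5.1}
$$

This is equivalent to [13, (5.4)] with $\widehat\beta=\beta$. We also assume that, for some $\theta>0$,

$$
\widehat A\ \text{is positive definite and}\ \ \widehat A\preceq\theta^{-1}\,I\otimes A_I. \tag{5.2}
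$$

In [13] the coefficient is assumed to satisfy $0<T_{\min,M}\le T_M\le T_{\max,M}$. For any such coefficient, the first identity in (3.1) gives (5.2) with $\theta=T_{\min,M}$. The lognormal coefficient $T_M$ in (2.2) has no positive lower bound when $s>0$. It nevertheless satisfies (5.2) with $\theta=1/(t_0\kappa)$, by (4.6).

For $\gamma>0$, put

$$
\widehat W=\gamma\,L^{-1}\otimes N,\qquad \widehat K=\widehat B^\top\widehat W^{-1}\widehat B,\qquad
c=\frac{\beta^2\ell_{\min}\theta}{\gamma+\beta^2\ell_{\min}\theta}.
$$

The two assumptions yield

$$
\widehat B\widehat A^{-1}\widehat B^\top\succeq\theta\,I\otimes BH^{-1}B^\top\succeq\theta\beta^2\,I\otimes N\succeq\frac{c}{1-c}\,\widehat W. \tag{5.3}
$$

### 5.1. Exact leading block.

With $\theta=T_{\min,M}$, the next result is [13, Theorem 5.1] for $L=I$ and [13, Lemma 5.2] for general $L$. The underlying algebra is well known [6, 7, 15]. We write out the eigenvectors so that the proof is self-contained.

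**THEOREM 5.1.** *Assume (5.1) and (5.2), and take $\widehat X=\widehat A$ in (1.2). Then $\widehat P_A^{-1}\widehat C$ has the eigenvalue $1$ with multiplicity $N_\xi N_q$. Its other $N_\xi N_u$ eigenvalues belong to $(-1,-c]$.*

*Proof.* The matrices $\widehat C$ and $\widehat P_A$ agree on the vectors $(q,\widehat W^{-1}\widehat Bq)$, which form a space of dimension $N_\xi N_q$.

Next, let $u$ run through a basis of eigenvectors of $\widehat B\widehat A^{-1}\widehat B^\top u=\mu\widehat Wu$. By (5.3), $\mu\ge c/(1-c)$. For $z=(\widehat A^{-1}\widehat B^\top u,\,-(1+\mu)u)$ we find

$$
\widehat Cz=-\mu\begin{bmatrix}\widehat B^\top u\\-\widehat Wu\end{bmatrix},\qquad
\widehat P_Az=(1+\mu)\begin{bmatrix}\widehat B^\top u\\-\widehat Wu\end{bmatrix}.
$$

This gives $N_\xi N_u$ independent eigenvectors, with eigenvalues $-\mu/(1+\mu)\in(-1,-c]$. □

### 5.2. Approximate leading block.

A comparison of signs gives [13, Lemma 5.5], with its left endpoint $-\sqrt{\eta_2}$ (in our notation) improved to $-1$.

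**LEMMA 5.2.** *Assume (5.1) and (5.2), and let $\eta_1\widehat X\preceq\widehat A\preceq\eta_2\widehat X$ with $0<\eta_1\le1\le\eta_2$. Then every eigenvalue of $\widehat P_A^{-1}\widehat C$ belongs to*

$$
\Big(-1,\ \tfrac12\Big(\eta_1(1-c)-\sqrt{\eta_1^2(1-c)^2+4c\eta_1}\Big)\Big]\ \cup\ [\eta_1,\eta_2].
$$

*Proof.* Let $(q,u)$ be an eigenvector with eigenvalue $\lambda$. By Theorem 5.1, $\widehat C$ is nonsingular, so $\lambda\ne0$. The second block equation is $\widehat Bq=\lambda\widehat Wu$. It shows that $q\ne0$ and $\widehat Kq=\lambda\widehat B^\top u$. The first block equation becomes

$$
(\widehat A-\lambda\widehat X)q=(\lambda^2-1)\widehat B^\top u, \tag{5.4}
$$

and therefore

$$
\lambda\,q^\top(\widehat A-\lambda\widehat X)q=(\lambda^2-1)\,q^\top\widehat Kq .
$$

If $\lambda>\eta_2$ or $\lambda\le-1$, the left side is negative and the right side is not. If $0<\lambda<\eta_1$, the left side is positive and the right side is not. So either $\lambda\in[\eta_1,\eta_2]$ or $\lambda=-t$ with $0<t<1$.

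In the latter case, (5.4) gives $u\neq0$ and

$$
t\,\widehat Wu=(1-t^2)\,\widehat B(\widehat A+t\widehat X)^{-1}\widehat B^\top u .
$$

Multiply by $u^\top$, and use $\widehat A+t\widehat X\preceq(1+t/\eta_1)\widehat A$ together with (5.3). This yields

$$
(1-c)\,t\,(\eta_1+t)\ge c\eta_1(1-t^2)\ge c\eta_1-ct^2 .
$$

Thus $t^2+\eta_1(1-c)t-c\eta_1\ge0$, so $t$ is at least the positive root of this quadratic. □

For the lognormal coefficient and $\widehat X=L\otimes A_0$, Remark 4.4 allows the choices $\eta_1=\min\{1,1/(\kappa\ell_{\max})\}$ and $\eta_2=\max\{1,\kappa/\ell_{\min}\}$.

## 6. Conclusions.

The spectral inclusion theorem of Powell and Ullmann follows from a bound on the translation of polynomials, with no need to study the spectra of the individual matrices $G_\alpha$. For the lognormal coefficient (2.2) and polynomials of total degree $d$, the same argument places $\widehat A$ within a factor $e^{2\sigma_G\sqrt d}$ of the mean matrix $I\otimes A_0$, on every mesh and for every $M$. In the analysis of augmented preconditioners, this estimate takes the place of a pointwise lower bound on the coefficient. The bounds still grow with $d$ and $\sigma_G$, as do the iteration counts reported in [13] for the mean-based and Kronecker product preconditioners.
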